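# A short proof of Maurer's bound on the distance to a random subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer showed that a fixed vector is unlikely to be close to the span of a small iid sample, if the sample points nearly attain an upper bound on their length and their covariance operator has small norm. We prove this theorem from the Pythagorean theorem and one application of Markov's inequality. The same argument gives a stronger tail bound with optimal constants, which carries over to linear regression.

## 1 Introduction

Let $X$ be a bounded random vector in a Hilbert space $H$, and let $[\mathbf X]$ be the span of $m$ independent copies $X_1,\dots,X_m$ of $X$. For a fixed $u\in H$ we want to show that

$$d(u,[\mathbf X])=\min_{y\in[\mathbf X]}\|u-y\|$$

is rarely much smaller than $\|u\|$. The available information consists of a bound on $\|X\|$ and two parameters of the uncentered covariance operator $C$, its trace $\|C\|_1$ and its largest eigenvalue $\|C\|_\infty$. The case $u=0$ is trivial, and otherwise we have the following result.

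**Theorem 1.** *Suppose that $\|X\|^2\le b$ a.s., where $b>0$, and let $u\neq0$. For every $t>0$*

$$\Pr\left\{d(u,[\mathbf X])^2\le(1-t)\|u\|^2\right\}\le m\left(1-\frac{\|C\|_1}{b}\right)+\binom m2\frac{\|C\|_\infty}{b}+\frac mt\,\frac{\|C\|_\infty}{b}.\tag{1}$$

*In particular, if $\delta\in(0,1)$ and*

$$4m\left(1-b^{-1}\|C\|_1\right)+16m^2b^{-1}\|C\|_\infty<\delta/2,\tag{2}$$

*then with probability at least $1-\delta$*

$$d(u,[\mathbf X])\ge\|u\|\sqrt{1-\frac{4m\|C\|_\infty}{b\delta}}.\tag{3}$$

The second assertion is the main theorem of Maurer [3], with the same hypothesis and constants. The proof in [3], the only earlier one known to us, writes the projection onto $[\mathbf X]$ in terms of the inverse Gram matrix. It bounds the smallest eigenvalue of the Gram matrix by the Rayleigh-Ritz theorem and a Frobenius norm estimate of the off-diagonal part, and it combines three applications of Markov's inequality by union bounds.

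The proof in Section 3 needs no Gram matrix, eigenvalue estimate or union bound, and the sample need not be linearly independent. We orthogonalize the sample and observe that $u$ can have a large projection only if the resulting residuals are short or correlate with $u$. A single nonnegative random variable measures both effects, and its expectation is at most the right hand side of (1). In Section 5 we show that none of the three terms in (1) can be multiplied by a constant smaller than one.

As in [3], there is a consequence for regression algorithms, such as kernel methods, whose output lies in the span of the training inputs. We derive it in Section 4. Here $\|C\|_2^2$ is the trace of $C^2$.

**Theorem 2.** *Suppose that $\|X\|\le1$ a.s. and $\mathbb E\langle u,X\rangle^2>0$. For every $t>0$*

$$\Pr\left\{\min_{w\in[\mathbf X]}\frac{\mathbb E\langle w-u,X\rangle^2}{\mathbb E\langle u,X\rangle^2}\le1-t\right\}\le m\left(1-\frac{\|C\|_2^2}{\|C\|_\infty}\right)+\left(\binom m2+\frac mt\right)\|C\|_\infty,$$

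*where the expectations are over a test point $X$ independent of the sample.*

Exposing random vectors one at a time and measuring the distance from each to the span of its predecessors is a standard technique, used for example by Tao and Vu [4] for random determinants. Thordsen and Schubert [5] apply the Gram-Schmidt expansion to the projection onto the span of a sample, and approximate the expectations of the resulting ratios of quadratic forms. Similar ratios appear in the work of Dereziński, Liang, Liao and Mahoney [2], who control the denominators by assuming a Hanson-Wright inequality. Our addition to these ideas is inequality (7) below, which removes the random denominators before any expectation is taken. For uniformly distributed subspaces much stronger, exponential tail bounds are known [1].

## 2 Notation and definitions

The space $H$ is real and separable. The operator $C$ is defined by $\langle Cy,z\rangle=\mathbb E\langle y,X\rangle\langle z,X\rangle$, and summing over an orthonormal basis gives $\|C\|_1=\mathbb E\|X\|^2$. If a random vector $V$ with $\|V\|\le1$ is independent of $X_k$, then conditioning on $V$ gives

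$$\mathbb E\langle V,X_k\rangle^2=\mathbb E\langle CV,V\rangle\le\|C\|_\infty.\tag{4}$$

We write $P_k$ for the orthogonal projection onto the span of $X_1,\dots,X_k$, with $P_0=0$. The Gram-Schmidt residuals and their directions are

$$R_k=(I-P_{k-1})X_k,\qquad e_k=R_k/\|R_k\|,$$

where $e_k=0$ if $R_k=0$. The nonzero vectors among $e_1,\dots,e_k$ form an orthonormal basis of the range of $P_k$, so $\|P_ky\|^2=\sum_{j\le k}\langle y,e_j\rangle^2$ for all $y\in H$.

## 3 Proof of Theorem 1

Replacing $X$ by $X/\sqrt b$ and $u$ by $u/\|u\|$, we may assume that $b=\|u\|=1$. Then $\|R_k\|\le\|X_k\|\le1$ a.s., so the random variable

$$Z=\sum_{k=1}^m\left(1-\|R_k\|^2\right)+\frac1t\sum_{k=1}^m\langle u,R_k\rangle^2$$

is nonnegative. The vectors $e_1,\dots,e_{k-1}$ and $(I-P_{k-1})u$ have norm at most one and are independent of $X_k$. By (4),

$$\mathbb E\|R_k\|^2=\mathbb E\|X_k\|^2-\sum_{j<k}\mathbb E\langle e_j,X_k\rangle^2\ge\|C\|_1-(k-1)\|C\|_\infty,\tag{5}$$

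$$\mathbb E\langle u,R_k\rangle^2=\mathbb E\langle(I-P_{k-1})u,X_k\rangle^2\le\|C\|_\infty.\tag{6}$$

Summing over $k$ shows that $\mathbb EZ$ is at most the right hand side of (1).

The event in (1) is $\{\|P_mu\|^2\ge t\}$. On this event the weights $w_k=\langle u,e_k\rangle^2/\|P_mu\|^2$ lie in $[0,1]$, sum to one, and satisfy $w_k\|R_k\|^2\le\langle u,R_k\rangle^2/t$. Therefore

$$1=\sum_{k=1}^m w_k\left(1-\|R_k\|^2\right)+\sum_{k=1}^m w_k\|R_k\|^2\le Z,\tag{7}$$

and Markov's inequality $\Pr\{Z\ge1\}\le\mathbb EZ$ proves (1).

Condition (2) forces $C\ne0$, so for the second assertion we can take $t=4m\|C\|_\infty/\delta$, which lies in $(0,1)$ by (2). The last term of (1) is then $\delta/4$, and by (2) the first two sum to less than $\delta/8$. Thus (3) fails with probability less than $3\delta/8$. ∎

## 4 Application to linear regression

The square loss of a hypothesis $w$ for the target $u$ is

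$$\mathbb E\langle w-u,X\rangle^2=\left\|C^{1/2}w-C^{1/2}u\right\|^2.$$

The idea of applying the distance bound in this metric is from [3].

*Proof (of Theorem 2).* Put $X'=C^{1/2}X$, $X_k'=C^{1/2}X_k$ and $u'=C^{1/2}u\neq 0$. The minimum in the theorem equals $d(u',[\mathbf X'])^2/\|u'\|^2$. We have $\|X'\|^2\le\|C\|_\infty$ a.s., and the covariance operator of $X'$ is $C^2$, with trace $\|C\|_2^2$ and largest eigenvalue $\|C\|_\infty^2$. Now apply (1) to $X'$ and $u'$ with $b=\|C\|_\infty$. ∎

The choice $t=4m\|C\|_\infty/\delta$ recovers the regression bound [3, Theorem 2].

## 5 The size of the constants

This section is not needed for the proofs above. The three terms in (1) correspond to three ways in which the span can come close to $u$: a short sample point may be parallel to $u$, two sample points may span a plane containing $u$, or one point of full length may correlate with $u$. A single example exhibits all three.

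**Theorem 3.** *Let $H$ be infinite dimensional and $\|u\|=1$. Fix $m\ge1$, $t\in(0,1)$ and $\alpha\ge0$. For all large $N$ there is a random vector $X$ with $\|X\|\le1$ and*

$$1-\|C\|_1=\frac\alpha N+O(N^{-2}),\qquad\|C\|_\infty=\frac1N+O(N^{-2}),$$

*such that both sides of (1), with $b=1$, are*

$$\frac1N\left(m\alpha+\binom m2+\frac mt\right)+O(N^{-2}).$$

*The implied constants depend only on $m$, $t$ and $\alpha$.*

*Proof.* Choose $f_1,\dots,f_N$ orthonormal and orthogonal to $u$. Let $J$, $\sigma$ and $U$ be independent and uniform on $\{1,\dots,N\}$, $\{-1,1\}$ and $(0,1/N)$ respectively. Independently of these, select one of three types and set

$$X=\begin{cases}Uu&\text{with probability }\alpha/N,\\ \sqrt t\,u+\sigma\sqrt{1-t}\,f_J&\text{with probability }1/(tN),\\ Uu+\sigma\sqrt{1-U^2}\,f_J&\text{otherwise.}\end{cases}$$

Then $1-\|C\|_1=(\alpha/N)(1-\mathbb EU^2)$. Because of the random sign, $C$ is diagonal with respect to $u,f_1,\dots,f_N$. Its eigenvalue at $u$ is $1/N+O(N^{-2})$ and all others are at most $1/N$. This gives the claims about $C$ and about the right hand side of (1).

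The event $\{\|P_mu\|^2\ge t\}$ occurs if some sample point is of the first or second type, which has probability $m(\alpha+1/t)/N+O(N^{-2})$. It also occurs, up to a null set, if all points are of the third type and two of them have the same index $J$. Indeed, these two are a.s. unit vectors with distinct positive $u$-coordinates in the plane of $u$ and $f_J$, so they span that plane. This second event is disjoint from the first and has probability $\binom m2/N+O(N^{-2})$. Adding the two probabilities bounds the left hand side of (1) from below, and (1) itself gives the matching upper bound. ∎
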